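# Convergence of Green Simulation Assisted Policy Gradient under an Evolving Posterior

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Green simulation assisted policy gradient (GS-PG), due to Zheng, Xie and Feng, pools old trajectories through a mixture likelihood ratio (MLR). Its convergence theory concerns a fixed objective, assumes a growth rate for the reuse set, and treats reused trajectories as unbiased. For policies with bounded Lipschitz scores, we remove all three restrictions. We first bound the cumulative error of the MLR estimator along any adaptively chosen sequence of policies, without a global bound on the importance weights. We then let real-world data change the posterior of the simulation model at every iteration, subject to an entropy condition that is automatic for exogenous data. If the data carry information $I$ about the model, a layered MLR method has average squared gradient $\tilde O(K^{-2/3}+I/K)$ after $K$ iterations. On a bounded parameter set its stationarity rate is $\tilde O((1+I)/K)$. A lower bound shows that the term $I/K$ is unavoidable with a black-box simulator for $I$ up to order $\sqrt K$.

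**Keywords** Policy gradient · Green simulation · Multiple importance sampling · Bayesian reinforcement learning · Digital twin · Information gain

## 1 Introduction

A digital twin of a manufacturing process is expensive to run, so an optimizer should reuse its output. Reuse is hard to analyze because both inputs of the twin move. The policy responds to the very trajectories being reused, and the posterior of the model responds to new process data.

Zheng et al. (2021) designed GS-PG for this situation. Their Theorems 3 and 4 give rates between $K^{-1/2}$ and $(\ln K)/K$, depending on the assumed growth of the reuse set. These theorems do not cover posterior updates. They also rest on the unbiasedness of the MLR estimator, which fails in general when later policies depend on earlier trajectories (Lin et al. 2025; Montenegro et al. 2026).

Our contributions are the following.

- We bound the cumulative squared error of the MLR estimator, bias included, under arbitrary adaptation (Theorem 1).
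- We extend the convergence theorem to an evolving posterior and prove, rather than assume, that enough reuse occurs (Theorem 2). The simulator need not depend smoothly on the model parameter.
- We show that the resulting linear dependence on the information gain is optimal up to logarithms (Theorem 3).

Section 2 discusses earlier work and Section 3 states the problem. Section 4 develops the estimator, Section 5 the optimization method, and Section 6 the lower bound. Proofs are in the appendices.

## 2 Literature Review

The MLR weight is the balance heuristic of Veach and Guibas (1995), used for green simulation by Feng and Staum (2017). With adaptive proposals it also appears in Cornuet et al. (2012). Marin et al. (2019) prove consistency of a modified scheme with growing batches. Later work on GS-PG accounts for replay bias using individual likelihood ratios, with bounds that worsen as samples age (Zheng et al. 2026). Lin et al. (2025) analyze reuse over a fixed window.

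For a fixed objective, the closest result is that of Montenegro et al. (2026). They obtain the rate $\tilde O(1/K)$ with power-mean weights, assuming a uniform bound on the variance of the importance weights. They observe that MLR weights depend on future policies, identify the resulting *cross-time bias* as a technical obstacle, and design their estimator to avoid it. Without the uniform bound, Paczolay et al. (2024) obtain a dimension-free rate of $K^{-2/3}$ from $K$ trajectories. The exponents $1$ and $2/3$ are therefore known for other estimators. For a fixed objective, the new points here are the control of cross-time bias and a single guarantee that adapts between these exponents.

For streaming data, Liu et al. (2024) apply stochastic gradient descent to the posterior-averaged objective. With decision-independent data they recover the classical stochastic gradient rates. We know of no earlier rate for reuse in terms of information gain.

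The proofs use several existing ideas:

- Theorem 1 combines Maurey's sampling method (Pisier 1981), online leverage scores (Cohen et al. 2016), the Schur test, chaining, and an exponential inequality of Bercu and Touati (2008).
- The envelope mass in Section 4.2 is a coverability coefficient (Xie et al. 2023). We control it by adapting the pathwise proof of Doob's $L\log L$ inequality (Acciaio et al. 2013).
- The binary layering follows Bentley and Saxe (1980).

## 3 Bayesian Reinforcement Learning with Streaming Data

### 3.1 Process Model

Consider a finite-horizon decision process with model parameter $\omega$ and policy $\pi_\theta$. The set $\Theta\subseteq\mathbb R^d$ of policy parameters is closed and convex. Let $\mu(\theta;\omega)$ be the expected return, and let $g_\theta(\tau)$ be a single-trajectory gradient estimate with mean $\nabla\mu(\theta;\omega)$. The product
$$p_\theta(\tau)=\prod_t\pi_\theta(a_t\mid s_t)>0$$
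is the density of $\tau$ with respect to a measure that depends on $\omega$ but not on $\theta$.

The true parameter $\omega^c$ has prior density $\rho_1$, and all expectations include this prior. Iteration $k$ starts with $\theta_k$ and the posterior density $\rho_k$. It runs simulations and computes $\theta_{k+1}$, after which any amount of real data may arrive. Let $\mathcal G_k$ be the history just before these data arrive. Simulations reveal nothing further about $\omega^c$, so
$$\mathbb E[\rho_{k+1}\mid\mathcal G_k]=\rho_k.\tag{1}$$
The current objective and the total information gain are
$$\mu_k(\theta)=\int\mu(\theta;\omega)\rho_k(\omega)\,d\omega,\qquad I=\sum_{k<K}\mathbb E\,\mathrm{KL}(\rho_{k+1}\|\rho_k).$$
By the chain rule, $I$ is the mutual information between $\omega^c$ and the observations.

For a base learning rate $\eta$, we measure stationarity as in Karimi et al. (2016):
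$$D_k(\theta)=\max\{2\langle\nabla\mu_k(\theta),v\rangle-\|v\|^2:\ \theta+\eta v\in\Theta\}.$$
This is at least the squared norm of the projected gradient mapping. It equals $\|\nabla\mu_k(\theta)\|^2$ whenever $\theta+\eta\nabla\mu_k(\theta)\in\Theta$, and hence always when $\Theta=\mathbb R^d$.

### 3.2 Assumptions

**A.1** (Policy regularity) For every $\tau$, the map $\theta\mapsto\ln p_\theta(\tau)$ is $G$-Lipschitz, $\|g_\theta(\tau)\|\le M$, and $\theta\mapsto g_\theta(\tau)$ is $MG$-Lipschitz.

**A.2** (Objective) Each $\mu(\cdot;\omega)$ has an $L$-Lipschitz gradient. All values $\mu(\theta;\omega)$ lie in one interval of length $\Delta$.

**A.3** (Posterior entropy) At the start of iteration $k$, a density $\rho'_k$ is available with $\mathbb E\|\rho'_k-\rho_k\|_1^2\le1/(nK)$, where $n$ is the batch size. Conditional on some random element $\zeta$ independent of the simulation randomness, each $\rho'_k$ has at most $e^m$ possible values.

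A.1 and A.2 hold for bounded rewards and bounded Lipschitz scores. A.3 limits feedback through the real system. It covers the following cases.

- The online setting is a one-point model space. It has $I=m=0$, as does the offline setting with a fixed posterior.
- If the real data are exogenous, take $\zeta$ to be the whole data stream and $\rho_k'=\rho_k$. Then $m=0$ for every prior and likelihood.
- If the current policy generates the real data, $m$ can be the logarithm of an $L^1$ covering number of the possible posteriors. With finite state and action spaces, counts determine the posterior. For polynomially many observations, both $m$ and $I$ are then $O(|\mathcal S|^2|\mathcal A|\ln K)$ for every prior.

Throughout, $C$ denotes a universal constant whose value may change.

## 4 Mixture Likelihood Ratio Estimation under Adaptation

### 4.1 Cumulative Error of the MLR Estimator

Let $p_\theta$ be probability densities on any sample space, with $(p_\theta,g_\theta)$ satisfying A.1. Let $\Phi$ be a fixed set of at most $e^m$ functions with values in $[0,1]$.

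At step $k$, choose $\theta_k$ and $\phi_k\in\Phi$ by any rule based on the past. Then draw $X_{k1},\dots,X_{kn}$ independently from $p_k=p_{\theta_k}$. Define
$$S_k=\sum_{i\le k}p_i,\qquad \lambda_k=\sup_x\frac{p_k(x)}{S_k(x)}\in[1/k,1],$$
$$e_k=\frac1n\sum_{i\le k}\sum_{j\le n}\frac{p_k\phi_kg_{\theta_k}}{S_k}(X_{ij})-\int p_k\phi_kg_{\theta_k}.$$
For $\phi_k=1$, this is the error of the MLR estimator with full reuse. The number $1/\lambda_k$ acts as the effective size of the reuse set.

**Theorem 1.** *Suppose all $\theta_k$ lie in a fixed ball of radius $R$. Let $0<\delta\le1$ and $\Lambda_0=\ln(8nK(1+GR)/\delta)$. With probability at least $1-\delta$, for all $K'\le K$,*
$$\sum_{k\le K'}\|e_k\|^2\le CM^2\Lambda_0^4\,\frac{d\Lambda_0+m}{n}\Big(1+\frac dn\Big)\sum_{k\le K'}\lambda_k .$$

A direct union bound over the denominators would pay for all $K$ policies. The proof in Appendix A treats the errors jointly and pays for only about $\sum_k\lambda_k$ of them.

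### 4.2 Layered Estimation for an Evolving Posterior

An update can multiply the posterior by a huge factor on a set of small mass. Including $\rho_k$ in the mixture could therefore keep $\lambda_k$ near one. We instead cut the posteriors into layers that stay fixed while in use.

**Epochs.** In an epoch that started at iteration $s$, define the envelope $\bar\rho_k=\max_{s\le i\le k}\rho_i$. If its integral would exceed $2$, start a new epoch at $k$ with $\bar\rho_k=\rho_k$.

**Lemma 1.** *The number $Q$ of epochs satisfies $\mathbb EQ\le1+I/(1-\ln2)$.*

The proof is in Appendix B.

**Layers.** A layer $B$ has a floor $F_B(\omega)$, a thickness $\ell_B(\omega)$ and a mass $z_B=\int\ell_B$. The following layers are active at iteration $k$.

- The base layer has $F_B=0$ and $\ell_B=\rho_s$.
- The binary expansion of $k-s$ splits $(0,k-s]$ into blocks $(a,b]$ whose lengths are decreasing powers of two. Each block gives a layer with $F_B=\bar\rho_{s+a}$ and $\ell_B=\bar\rho_{s+b}-\bar\rho_{s+a}$.

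Layers of mass zero are omitted. At most one layer is created per iteration, and each is active over consecutive iterations. Let $U_{B,k}$ be the set of iterations up to $k$ at which $B$ was active.

Put $\phi_{B,k}=\min\{1,(\rho'_k-F_B)_+/\ell_B\}$, with value zero where $\ell_B=0$. The active layers stack up to $\bar\rho_k$, so
$$\sum_{B\text{ active}}z_B\le2,\qquad \sum_{B\text{ active}}\ell_B\phi_{B,k}=\min(\rho_k',\bar\rho_k).\tag{2}$$

At iteration $i$, each active layer draws $n$ independent models $\omega_{Bij}\sim\ell_B/z_B$. It simulates one trajectory $\tau_{Bij}$ under $\theta_i$ for each model. The gradient estimate is
$$\widehat\nabla_k=\sum_{B\text{ active}}\frac{z_B}{n}\sum_{i\in U_{B,k}}\sum_{j\le n}\phi_{B,k}(\omega_{Bij})\,\frac{p_{\theta_k}(\tau_{Bij})\,g_{\theta_k}(\tau_{Bij})}{\sum_{l\in U_{B,k}}p_{\theta_l}(\tau_{Bij})}.\tag{3}$$
This takes at most $n(2+\log_2K)$ simulations per iteration and evaluates no transition density. For a fixed posterior only the base layer remains, and (3) is the ordinary MLR estimator for the pair $(\omega,\tau)$.

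## 5 Policy Optimization with Layered Reuse

### 5.1 Algorithm

Call $\theta_k$ an *anchor* if it is farther than $1/G$ from every earlier anchor of its epoch. In particular, the first iterate of each epoch is an anchor. Let $N_k$ count the anchors of all epochs up to iteration $k$.

**Algorithm 1.** Fix $\theta_1\in\Theta$ and $0<\eta\le1/(2L)$. For $k=1,\dots,K$:

1. Update the epoch, the active layers and $N_k$.
2. Run $n$ simulations for each active layer and compute (3).
3. Set $\eta_k=\eta/N_k$ and $\theta_{k+1}=\mathrm{Proj}_\Theta(\theta_k+\eta_k\widehat\nabla_k)$.
4. Receive any real data and update the posterior.

The algorithm does not need to know $I$. Define
$$\Lambda=\ln(8nK(1+\eta MG)),\qquad \kappa=CM^2\Lambda^6\,\frac{d\Lambda+m}{n}\Big(1+\frac dn\Big),\qquad V=\Delta+\eta\kappa\Lambda .$$

**Proposition 1.** *Under A.1 and A.3, for any learning rates in $(0,\eta]$, the errors $\epsilon_k=\widehat\nabla_k-\nabla\mu_k(\theta_k)$ satisfy*
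$$\mathbb E\sum_{k\le K}\|\epsilon_k\|^2\le\kappa\,\mathbb EN_K,\qquad \mathbb E\sum_{k\le K}\frac{\|\epsilon_k\|^2}{N_k}\le\kappa\Lambda.$$

The proof is in Appendix C.

### 5.2 Convergence Analysis

**Theorem 2.** *Under A.1–A.3, Algorithm 1 satisfies*
$$\frac1K\sum_{k=1}^K\mathbb E\,D_k(\theta_k)\le\Big(\frac{2\Delta}\eta+\kappa\Big)\frac{\mathbb EN_K}{K}.\tag{4}$$
*The number of anchors obeys each of the following bounds.*

*(i) For every $\Theta$, including $\mathbb R^d$,*
$$\mathbb EN_K\le4+14I+6(G^2\eta VK)^{1/3}.$$

*(ii) If $\Theta$ contains at most $P$ points with pairwise distances above $1/G$, then*
$$\mathbb EN_K\le(1+4I)P.$$

*(iii) Suppose the posterior is fixed and $\{\theta:D_1(\theta)<\gamma^2\}$ is covered by $b_\gamma$ balls of radius $1/(4G)$, for some $\gamma>0$. Then*
$$\mathbb EN_K\le1+b_\gamma+6GV/\gamma.$$

*With the constant learning rate $\eta_k=\eta$, bound (ii) still holds and the right side of (4) becomes $(2\Delta/\eta+\kappa\,\mathbb EN_K)/K$.*

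The proof is in Appendix D. For fixed problem constants and $m$ polylogarithmic in $K$, part (i) gives $\tilde O(K^{-2/3}+I/K)$. Real data can thus supply $K^{1/3}$ nats of information without changing the exponent $2/3$. Part (ii) gives $\tilde O((1+I)/K)$.

No importance-weight variance enters these bounds, which matters even when $I=0$. For a one-step logistic policy on $[-R,R]$, the largest such variance is of order $e^R$, while $P\le1+2GR$. Part (iii) removes the size of $\Theta$ altogether when the nearly stationary policies form a few small clusters.

## 6 A Lower Bound on the Cost of Model Learning

Consider any algorithm that knows the prior and the posteriors but learns the simulator's behavior only by running it. It may make $n'$ runs per iteration, with models and actions of its choice.

**Theorem 3.** *Let $\Theta=[-1,1]$ or $\mathbb R$, let $0<\eta\le2$, and let $J$ be an integer with $1\le J\le\min\{K/2,\sqrt{n'K}\}$. For every such algorithm there is an instance satisfying A.1–A.3 with $M=G=2$, $L=1/4$, $\Delta=1/2$, $m=0$ and $I=J\ln2$, on which*
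$$\frac1K\sum_{k=1}^K\mathbb E\,D_k(\theta_k)\ge10^{-4}\frac{J}{n'K}.$$

The proof is in Appendix E. For fixed $n$ and $\Theta=[-1,1]$, this matches Theorem 2(ii) up to logarithms throughout $1\lesssim I\lesssim\sqrt K$. On $\mathbb R$, it matches Theorem 2(i) for $K^{1/3}\lesssim I\lesssim\sqrt K$.

## 7 Conclusion

MLR reuse retains fast convergence despite cross-time bias, and posterior updates cost a term linear in their information gain. The guarantee has several limitations. A.1 is stronger than the moment assumptions of Zheng et al. (2021), and our bounds carry factors of $d$ and extra logarithms. They average over the prior. They count simulations and treat operations on posterior densities as exact. We do not prove that the term $K^{-2/3}$ or the dependence on $m$ is optimal.

# Appendices

## A Proof of Theorem 1

Rescale so that $M=1$. It suffices to treat $K'=K$, since a union bound over $K'$ at most doubles $\Lambda_0$. Put $\Gamma=\sum_k\lambda_k\in[1,K]$ and
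$$\xi_i(f)=\frac1n\sum_jf(X_{ij})-\int p_if,\qquad \nu_i(f)=\frac1n\sum_jf(X_{ij})+\int p_if.$$
For an array $f=(f_1,\dots,f_K)$ of real functions, write $\Xi(f)=\sum_i\xi_i(f_i)$ and $\|f\|_\nu^2=\sum_i\nu_i(f_i^2)$. On every sample path,
$$e_k=\sum_{i\le k}\xi_i(p_k\phi_kg_{\theta_k}/S_k).$$

**Step 1: Rounding.** Take a net $\mathcal N$ of the feasible part of the ball, with radius $\varepsilon=1/(8GnK^2)$ and $\ln|\mathcal N|\le2d\Lambda_0$. Round $\theta_k$ to $\bar\theta_k\in\mathcal N$ and set
$$q_k=p_{\bar\theta_k},\qquad T_k=\sum_{i\le k}q_i,\qquad w_k=\frac{q_k}{T_k},\qquad \bar e_k=\sum_{i\le k}\xi_i(w_k\phi_kg_{\bar\theta_k}).$$
By A.1, $p_k\le2q_k$ and $w_k\le2\lambda_k$. Rounding changes each integrand by at most $e^{2G\varepsilon}-1+G\varepsilon\le4G\varepsilon$. Hence $\|e_k-\bar e_k\|\le1/(nK)$, and it suffices to bound $\mathcal E=(\sum_k\|\bar e_k\|^2)^{1/2}$.

**Step 2: A bound on the weights.** For $i\le k$, let $y_{ik}=1+\ln(T_k/T_i)$. We claim that, with probability at least $1-\delta/2$,
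$$\max_k\sum_{i\le k}\nu_i(w_ky_{ik})\le A:=C\Lambda_0(1+d/n).\tag{5}$$

Let $\psi(u)=u$ for $u\le1$ and $\psi(u)=1+\ln u$ otherwise. The function $s\mapsto(1+\ln(s/T_i))/s$ decreases for $s\ge T_i$, and $T_k\ge\max(T_i,q_k)$. Therefore $w_ky_{ik}\le\psi(q_k/T_i)$.

With $\chi(u)=\min(u,\sqrt u)$, we have $\psi\le2\chi$ and $e^{\psi/2}\le1+2\chi$. For a fixed net density $q$, monotonicity gives
$$\sum_iq_i\chi(q/T_i)\le\int_0^{T_K}\chi(q/s)\,ds\le q\,[2+\ln(1+T_K/q)].$$
Integrating and applying Jensen's inequality yields
$$\sum_i\int p_i\chi(q/T_i)\le4+2\ln(1+K).$$

The function $T_i$ is known before batch $i$ is drawn. Thus
$$\exp\Big(\tfrac12\sum_{i,j}\psi(q/T_i)(X_{ij})-2n\sum_i\int p_i\chi(q/T_i)\Big)$$
has mean at most one. Markov's inequality and a union bound over $\mathcal N$ control the empirical part of (5). The inequality $\psi\le2\chi$ controls the integral part. This proves the claim.

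Next, $T_K/T_i\le Ke^{2GR}$, so comparison with an integral gives
$$\sum_{k\ge i}w_k/y_{ik}\le1+\ln(1+\ln(T_K/T_i))\le\Lambda_0.$$
For nonnegative $\alpha_k$ with $\sum_k\alpha_k^2\le1$, Cauchy–Schwarz and (5) now give
$$\sum_i\nu_i\Big(\big(\textstyle\sum_{k\ge i}\alpha_kw_k\big)^2\Big)\le\Lambda_0\sum_k\alpha_k^2\sum_{i\le k}\nu_i(w_ky_{ik})\le\Lambda_0A.\tag{6}$$

**Step 3: Duality.** Fix an outcome satisfying (5), with $\mathcal E>0$. Round $\|\bar e_k\|/\mathcal E$ down to a multiple $\alpha_k$ of $1/(2K)$. From a fixed $1/2$-net of the unit sphere of size at most $5^d$, choose $v_k$ with $\langle v_k,\bar e_k\rangle\ge\|\bar e_k\|/2$. Put
$$h_k=\phi_k\langle v_k,g_{\bar\theta_k}\rangle,\qquad f_i=\sum_{k\ge i}\alpha_kw_kh_k.$$
Then $|h_k|\le1$, and (6) gives $\|f\|_\nu^2\le\Lambda_0A$. Moreover,
$$\Xi(f)=\sum_k\alpha_k\langle v_k,\bar e_k\rangle\ge\mathcal E/4.\tag{7}$$

**Step 4: Sparse approximation.** Keep the outcome fixed, and let $t\ge t_0:=32\ln(3K)$. Round $\min(1,2t\lambda_k)$ up to a number $r_k\in\{1,\frac12,\frac14,\dots\}$. Then $1/K\le r_k\le4t\lambda_k$.

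Let $Z_k$ be independent auxiliary variables, equal to $1/r_k$ with probability $r_k$ and zero otherwise. Define
$$\tilde T_k=q_k+\sum_{j<k}Z_jq_j,\qquad \tilde w_k=\frac{q_k}{\tilde T_k}\le1,\qquad \tilde f_i=\sum_{k\ge i}Z_k\alpha_k\tilde w_kh_k.\tag{8}$$
Expectations in this step are over $Z$, at a fixed point of the sample space.

We have $\mathbb E\tilde T_k=T_k$. If $r_j<1$, then $r_j\ge tw_j$. The random summands of $\tilde T_k$ therefore have total second moment at most $\sum_{j<k}q_jT_j/t\le T_k^2/t$.

A sum of independent nonnegative variables with total second moment $v$ falls at least $a$ below its mean with probability at most $e^{-a^2/(2v)}$. Hence $\Pr(\tilde T_k<T_k/2)\le e^{-t/8}$. Outside this event, $|\tilde w_k-w_k|\le2w_k|\tilde T_k-T_k|/T_k$. Since $te^{-t/8}\le K^{-2}$,
$$\mathbb E(\tilde w_k-w_k)^2\le\frac{4w_k^2}t+e^{-t/8}\le\frac{u_k^2}{t},\qquad u_k:=2w_k+\frac1K\le5\lambda_k.$$
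In particular, $\mathbb E\tilde w_k^2\le u_k^2$.

Now decompose
$$\tilde f_i-f_i=\sum_{k\ge i}(Z_k-1)\alpha_k\tilde w_kh_k+\sum_{k\ge i}\alpha_k(\tilde w_k-w_k)h_k.$$
The terms of the first sum are martingale differences, because $\tilde w_k$ depends only on $Z_1,\dots,Z_{k-1}$. Also $\mathrm{Var}\,Z_k\le1/(2t\lambda_k)$. Applying Minkowski's inequality to the second sum, we obtain
$$\mathbb E(\tilde f_i-f_i)^2\le\frac5t\sum_{k\ge i}\alpha_k^2u_k+\frac2t\Big(\sum_{k\ge i}\alpha_ku_k\Big)^2.$$
Each $\nu_i$ has mass two, so (5) and (6) imply $\mathbb E\|\tilde f-f\|_\nu^2\le C\Lambda_0A/t$.

The expected number of nonzero $Z_k$ is at most $4t\Gamma$. By Markov's inequality, some realization has at most $12t\Gamma$ nonzero $Z_k$ and satisfies $\|\tilde f-f\|_\nu^2\le C\Lambda_0A/t$.

Choose such an array $f^{(s)}$ for $t_s=2^st_0$, where $0\le s\le s_*=\lceil\log_2K\rceil$, and put $f^{(-1)}=0$. At the last level all $r_k$ equal one, so $f^{(s_*)}=f$. We have $\|f^{(s)}-f^{(s-1)}\|_\nu\le\sigma_s$ for the deterministic numbers
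$$\sigma_0^2=C\Lambda_0A,\qquad \sigma_s^2=C\Lambda_0A/t_s\quad(s\ge1).$$

**Step 5: Chaining.** The array (8) is determined by the records $(k,\bar\theta_k,\phi_k,v_k,\alpha_k,r_k)$ with $Z_k\ne0$. For an integer $1\le b\le K$, let $\mathcal C_{s,b}$ be the set of all arrays described by at most $12t_sb$ such records. This set is deterministic, contains zero, and satisfies
$$\ln|\mathcal C_{s,b}|\le Ct_sb(d\Lambda_0+m).$$

For all real $y$, $e^{y-y^2/2}\le1+y+y^2/2$. Thus a centered variable $Y$ satisfies $\mathbb E\exp(Y-Y^2/2-\mathbb EY^2/2)\le1$. For a fixed array $f'$ and $\beta>0$, apply this conditionally to each $\beta(f'_i(X_{ij})-\int p_if'_i)$ in turn. The squares and conditional variances sum to at most $3n\beta^2\|f'\|_\nu^2$. Hence
$$\Pr\Big(\Xi(f')>\tfrac32\beta\|f'\|_\nu^2+\frac x{n\beta}\Big)\le e^{-x}.$$

Take $x=Ct_sb(d\Lambda_0+m)$ and $\beta=\sqrt{x/n}/\sigma_s$. For $C$ large, a union bound over $s$, $b$ and all differences of two elements of $\mathcal C_{s,b}$ has failure probability at most $\delta/2$.

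Outside the two failure events, use $b=\lceil\Gamma\rceil$ and sum along the chain:
$$\Xi(f)\le C(\sqrt{t_0}+s_*)\sqrt{\Lambda_0A\,\Gamma(d\Lambda_0+m)/n}.$$
Since $\sqrt{t_0}+s_*\le C\Lambda_0$, inequality (7) completes the proof. ∎

## B Proof of Lemma 1

For a density $\rho$ and an integrable function $\bar\rho\ge\rho$ of mass $z$, define
$$\Psi(\bar\rho,\rho)=z-1-\int\rho\ln(\bar\rho/\rho).$$
Jensen's inequality gives $\Psi\ge z-1-\ln z\ge0$. Also $\Psi(\rho,\rho)=0$.

Let $\bar\rho^+=\max(\bar\rho_k,\rho_{k+1})$. By (1), almost surely $\rho_{k+1}$ vanishes almost everywhere on $\{\rho_k=0\}$. On $\{\rho_{k+1}>0\}$ write
$$\ln\frac{\bar\rho^+}{\rho_{k+1}}=\ln\frac{\bar\rho^+}{\bar\rho_k}+\ln\frac{\bar\rho_k}{\rho_k}-\ln\frac{\rho_{k+1}}{\rho_k},$$
and integrate against $\rho_{k+1}$.

The first integral is at least $\int(\bar\rho^+-\bar\rho_k)$, because $x\ln(x/y)\ge x-y$. By (1), the second has conditional mean $\int\rho_k\ln(\bar\rho_k/\rho_k)$. Therefore
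$$\mathbb E\Psi(\bar\rho^+,\rho_{k+1})\le\mathbb E\Psi(\bar\rho_k,\rho_k)+\mathbb E\,\mathrm{KL}(\rho_{k+1}\|\rho_k).$$

A new epoch starts only when $\int\bar\rho^+>2$. It then resets the potential from at least $1-\ln2$ to zero. Summing over $k$ gives $(1-\ln2)\,\mathbb E(Q-1)\le I$. ∎

## C Proof of Proposition 1

Each mixture weight in (3) is at most one, so $\|\widehat\nabla_k\|\le2MK$. Thus $\|\epsilon_k\|\le3MK$, and all iterates lie within $R=2\eta MK^2$ of $\theta_1$.

Let $e_{B,k}$ be the MLR error of layer $B$ before multiplication by $z_B$. Since $\rho_k\le\bar\rho_k$, we have $|\min(\rho'_k,\bar\rho_k)-\rho_k|\le|\rho'_k-\rho_k|$. By (2) and Cauchy–Schwarz,
$$\|\epsilon_k\|^2\le4\sum_{B\text{ active}}z_B\|e_{B,k}\|^2+2M^2\|\rho_k'-\rho_k\|_1^2.\tag{9}$$

Condition on $\zeta$ and on the history at the creation of $B$. This fixes $F_B$ and $\ell_B$. The samples $(\omega,\tau)$ of the layer then have density $p_{\theta_k}(\tau)$ with respect to one fixed measure. Its functions $\phi_{B,k}$ belong to a fixed set of size at most $Ke^m$.

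Continue the layer with fictitious samples after it retires. Theorem 1 applies with entropy $m+\ln K$ and $\delta=1/(nK^4)$, for which $\Lambda_0\le7\Lambda$. There are at most $K$ layers. The conclusion therefore holds for all of them, at all times, outside an event $\mathcal B$ of probability at most $1/(nK^3)$.

Assign each iterate, when it appears, to an anchor of its epoch within distance $1/G$. Two iterates assigned to the same anchor have likelihood ratio at most $e^2$. Within a layer's lifetime, the $j$th iterate assigned to an anchor thus has $\lambda_k\le e^2/j$. The layer's sum of $\lambda_k$ is at most $e^2(1+\ln K)$ times the number of anchors created so far in its epoch.

Within an epoch, blocks of equal length are disjoint, so their layers have total mass at most one. All layers of the epoch together have mass at most $2+\log_2K$. Summing (9), with the constant in $\kappa$ large enough, gives
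$$\sum_{i\le k}\|\epsilon_i\|^2\le\frac\kappa2N_k+Y\qquad(k\le K),$$
where
$$Y=9M^2K^3\mathbf 1_{\mathcal B}+2M^2\sum_{i\le K}\|\rho_i'-\rho_i\|_1^2,\qquad \mathbb EY\le\frac{11M^2}n\le\frac\kappa2.$$

This proves the first claim. The partial sums are also at most $(\kappa/2+Y)N_k$, so summation by parts gives
$$\sum_k\frac{\|\epsilon_k\|^2}{N_k}\le(\kappa/2+Y)(1+\ln N_K).$$
Since $1+\ln N_K\le\Lambda$, the second claim follows. ∎

## D Proof of Theorem 2

**One step.** Write $D_k=D_k(\theta_k)$ and $s_k=\|\theta_{k+1}-\theta_k\|$, and set
$$q(y)=\langle\nabla\mu_k(\theta_k),y-\theta_k\rangle-\frac{\|y-\theta_k\|^2}{2\eta_k}.$$
The point $\theta_{k+1}$ maximizes the strongly concave function $q(y)+\langle\epsilon_k,y\rangle$ over $\Theta$. For each $y\in\Theta$, therefore,
$$q(\theta_{k+1})\ge q(y)+\langle\epsilon_k,y-\theta_{k+1}\rangle+\frac{\|y-\theta_{k+1}\|^2}{2\eta_k}\ge q(y)-\frac{\eta_k}2\|\epsilon_k\|^2.$$
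Take $y=\theta_k+\eta_kv$, where $v$ attains $D_k$. This point is feasible by convexity, and $q(y)=\eta_kD_k/2$. Smoothness and $\eta_k\le1/(2L)$ give
$$\frac{\eta_k}2D_k+\frac{s_k^2}{4\eta_k}\le\mu_k(\theta_{k+1})-\mu_k(\theta_k)+\frac{\eta_k}2\|\epsilon_k\|^2.\tag{10}$$

**Summation.** Put $\rho_{K+1}=\rho_K$ and $y_k=\mu_k(\theta_k)$. Both $\theta_{k+1}$ and $\eta_k$ are $\mathcal G_k$-measurable. By (1), we may replace $\mu_k(\theta_{k+1})$ by $y_{k+1}$ in expectation, also after dividing by $\eta_k$.

The learning rates are nonincreasing, so summation by parts gives $\sum_k(y_{k+1}-y_k)/\eta_k\le\Delta/\eta_K$. Hence
$$\sum_k\mathbb ED_k\le2\Delta\,\mathbb E[1/\eta_K]+\mathbb E\sum_k\|\epsilon_k\|^2.$$
Proposition 1 now gives (4) and its constant-rate version.

Let $W$ be the sum of the left sides of (10). Summing (10) without division and using the second claim of Proposition 1 gives $\mathbb EW\le V$.

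**Part (i).** Write $N=N_K$ and suppose $N>4Q$. Let $k_0$ be the iteration that creates anchor number $\lceil N/2\rceil$. At least $\lfloor N/2\rfloor-(Q-1)\ge N/4$ later anchors do not open an epoch. Each is farther than $1/G$ from the preceding anchor. Since $\eta_k\le2\eta/N$ for $k\ge k_0$,
$$\frac{N^2}{16G^2}\le\Big(\sum_{k\ge k_0}s_k\Big)^2\le K\sum_{k\ge k_0}s_k^2\le\frac{8\eta KW}N.$$
In all cases, then, $N\le4Q+(128G^2\eta KW)^{1/3}$. Lemma 1 and Jensen's inequality give (i).

**Part (ii).** Each epoch has at most $P$ anchors, so Lemma 1 gives the bound.

**Part (iii).** There is one epoch. Let $Z=\{\theta:D_1(\theta)<\gamma^2\}$. At most $b_\gamma$ anchors lie within $1/(4G)$ of $Z$, because a ball of radius $1/(2G)$ contains at most one anchor.

From any other anchor except the last, follow the iterates until they enter $Z$ or create the next anchor. These stretches are disjoint, and each has length at least $1/(4G)$. Every step in them starts at a point with $D_k\ge\gamma^2$, so the arithmetic–geometric mean inequality gives
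$$s_k\le\frac{\sqrt2}\gamma\Big(\frac{\eta_k}2D_k+\frac{s_k^2}{4\eta_k}\Big).$$
Thus $N\le1+b_\gamma+4\sqrt2\,GW/\gamma$. Taking expectations proves (iii). ∎

## E Proof of Theorem 3

**Instances.** Let $\varepsilon^2=J/(4n'K)$, so that $J\varepsilon^2\le1/4$. The prior is uniform on $\{\pm1\}^J$. Give each sign string $u$ of length less than $J$ a label $x_u\in\{\pm1\}$, hidden from the algorithm. Define
$$S_j(\omega)=\sum_{l\le j}\omega_l\,x_{(\omega_1,\dots,\omega_{l-1})},\qquad v(\omega)=\tfrac14\sin(\varepsilon S_J(\omega)).$$

The process has one step. Under $\pi_\theta$, the action consists of independent signs $a,a'$ with means $\frac12\sin\theta$ and $\frac12\cos\theta$. The reward is a sign with mean $v(\omega)a+a'/4$, recorded in the final state. Take $g_\theta$ to be the reward times the score. Direct differentiation verifies the stated constants.

Let $h=\lfloor K/(J+1)\rfloor$, so that $K/4\le Jh\le K$. The real data reveal $\omega_j^c$ after iteration $jh$, for $j=1,\dots,J$. They are exogenous, so $m=0$, and $I=J\ln2$.

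Call iterations $jh+1,\dots,(j+1)h$ *phase $j$*. In this phase, the unrevealed summands of $S_J$ are independent uniform signs under the posterior. Therefore
$$\nabla\mu_k(\theta)=\tfrac12\big(\bar v_j\cos\theta-\tfrac14\sin\theta\big),\qquad \bar v_j=\tfrac14(\cos\varepsilon)^{J-j}\sin(\varepsilon S_j(\omega^c)).$$
On $[-1,1]$, a gradient step with $\eta\le2$ stays between $\theta$ and the maximizer $\arctan(4\bar v_j)\in[-\pi/4,\pi/4]$. So $D_k=|\nabla\mu_k|^2$ for either choice of $\Theta$.

**Two hypotheses.** Draw the labels independently and uniformly, and fix $1\le j\le J$. Condition on $\omega^c$ and on every label except the one at $u=(\omega^c_1,\dots,\omega^c_{j-1})$. Its two values give laws $P_\pm$ for the observations through phase $j$, and posterior means $\bar v_\pm$. With $c=|\cos(\varepsilon S_{j-1}(\omega^c))|$,
$$|\bar v_+-\bar v_-|=\tfrac12(\cos\varepsilon)^{J-j}c\sin\varepsilon\ge0.4\,\varepsilon c,\qquad \mathbb Ec^2\ge1-J\varepsilon^2\ge\tfrac34.$$

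The matrix with rows $(\bar v_\pm,-1/4)$ has determinant of absolute value $|\bar v_+-\bar v_-|/4$ and squared Frobenius norm at most $1/4$. Its least singular value is thus at least $|\bar v_+-\bar v_-|/2$. At every $\theta$, the two squared gradients consequently sum to at least
$$(\bar v_+-\bar v_-)^2/16\ge\varepsilon^2c^2/100.\tag{11}$$

**Indistinguishability.** Only simulations whose model begins with $u$ depend on the remaining label. For these, the two reward means lie in $[-1/2,1/2]$ and differ by at most $\varepsilon/2$. Each such run contributes KL divergence at most $\varepsilon^2/3$ in either direction.

Averaged over $\omega^c$, a run in phase $i\le j-1$ has prefix $u$ with probability at most $2^{-(j-1-i)}$. The expected number of relevant runs through phase $j$ is therefore at most $3n'h$. By the chain rule, the expected average of the two KL divergences between $P_+$ and $P_-$ is at most $n'h\varepsilon^2\le1/4$. Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(P_+,P_-)\le8^{-1/2}$.

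Integrate (11) against $\frac12\min(P_+,P_-)$. For every $k$ in phase $j$,
$$\mathbb ED_k(\theta_k)\ge\frac{\varepsilon^2}{200}\,\mathbb E\big[c^2(1-\mathrm{TV}(P_+,P_-))\big]\ge\frac{\varepsilon^2}{200}\Big(\frac34-8^{-1/2}\Big)\ge\frac{\varepsilon^2}{600}.$$
Phases $1,\dots,J$ contain at least $K/4$ iterations. The average over all iterations is thus at least $J/(9600\,n'K)$, and some fixed labeling attains at least this value. ∎
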